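# POSITIVE FALSE DISCOVERY PROPORTIONS: FINITE-SAMPLE ADAPTIVE CONTROL AND A SHARP DISCOVERY BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The positive false discovery rate (pFDR) and the positive false discovery excessive probability (pFDEP) measure the error of a multiple testing procedure given that it rejects something. Chi and Tan (2008) showed that they cannot always be controlled. They gave procedures that, asymptotically and away from a critical level, either achieve control or stay silent. In their mixture model, with independent p-values and a concave alternative distribution, we require this dichotomy for each number $n$ of tests and each distribution: either the error rate is controlled, or a rejection occurs with probability at most $q$. We construct such procedures and find the exact limit of what any of them can discover. Suppose a standardized excess of small p-values is at least
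$$\sqrt{2\log(q^{-1}\log n)}+\Phi^{-1}(1-\gamma)\sqrt{(1-\alpha)/\alpha}+x .$$
Then, for the target $\mathrm{pFDEP}_\alpha\le\gamma$, the best worst-case probability of a discovery tends to $\Phi(x)$. This holds if $1/n\le q\to0$, $\gamma<\min(\alpha,1/4)$, and the fraction of false nulls lies between $n^{-a}$, $a<1$, and a suitable constant. The fraction need not be known if the false nulls have p-values below a given $\lambda<1$. For pFDR with a known fraction, the same holds without the middle term. Away from criticality, our pFDEP procedure has the first-order power of the Benjamini–Hochberg procedure under a much weaker sparsity condition than that of Chi and Tan.

**Key words and phrases:** Criticality, false discovery excessive probability, minimax testing, multiple testing, positive false discovery rate, sparsity.

## 1. Introduction

Since Benjamini and Hochberg (1995, BH), errors in large-scale testing have mostly been measured through the false discovery proportion (FDP). Its mean is the false discovery rate (FDR). The probability that it exceeds a level $\alpha$ is the false discovery excessive probability (FDEP). Both give a procedure credit for the occasions on which it rejects nothing. An investigator holding a nonempty list of discoveries is better served by the versions conditional on a rejection: the pFDR of Storey (2002, 2003), and the pFDEP.

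Chi (2007) and Chi and Tan (2008) found that a testing problem has a critical level $\beta_*$ below which no procedure can bring the pFDR, with a similar obstruction for the pFDEP. Chi and Tan therefore proposed procedures that meet the target when it is attainable and otherwise reject nothing. Their guarantees are limits along sequences of models separated from criticality, and the separation cannot be checked from the data. For sparse problems they also need a condition which, in their example, requires the fraction of false nulls to exceed $n^{-1/3}$.

Later work has largely followed two other lines. The first controls the unconditional FDEP in finite samples. It uses stepwise procedures building on Lehmann and Romano (2005) (Guo and Romano (2007), Delattre and Roquain (2015), Döhler and Roquain (2020)), or confidence envelopes building on Genovese and Wasserman (2004) (Katsevich and Ramdas (2020), Meah, Blanchard and Roquain (2024)). The last paper obtains envelopes of iterated-logarithm width that remain useful under sparsity. The second line derives optimal rules for a known p-value distribution (Heller and Rosset (2021), Basu, Fu, Saretto and Sun (2021), Nie and Wu (2023)). In related work, Neuvial (2013) computed critical levels of plug-in BH procedures, and Gao (2026) controls the FDR conditionally on a data-driven level, though not on a rejection. We know of no result that determines what can be discovered under positive error control when the distribution is unknown.

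This article answers that question. Call a procedure *$q$-adaptive* if, for the given $n$ and every model, it either controls the positive error rate or rejects with probability at most $q$. The property alone is easy to obtain, by running any FDEP procedure at level $\gamma q$. The difficulty is to obtain it without losing discoveries. For independent p-values with a concave alternative distribution, we prove the following.

First, we give explicit $q$-adaptive procedures for pFDEP and pFDR. The pFDEP procedure can estimate the fraction of true nulls, which Chi and Tan left as a problem for further study.

Second, we show that these procedures attain the asymptotic minimax probability of discovery, under the conditions in the abstract. The boundary is determined up to an additive $o(1)$. On the same classes of alternatives, *every* procedure with $\mathrm{FDEP}\le\gamma q$ has worst-case discovery probability tending to zero. So the result cannot be obtained by lowering the level of an existing method.

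Third, our procedures retain the conclusions of Chi and Tan on error control and first-order power away from criticality. In their sparse example, the admissible fraction of false nulls extends from $n^{-a}$ with $a<1/3$ to every $a<1$.

Section 2 gives the setup and Section 3 the limits on all procedures. Section 4 presents our procedures and Section 5 their asymptotics. Section 6 contains remarks. Proofs are in the Appendix.

## 2. Setup

Let $\xi_i$ be the $i$th p-value, with $H_i=0$ if the $i$th null is true and $H_i=1$ otherwise. The pairs $(\xi_i,H_i)$, $1\le i\le n$, are iid, with $P(H_i=1)=\pi<1$. Given $H_i=0$, $\xi_i$ is uniform on $(0,1)$. Given $H_i=1$, it has distribution function $G$. Throughout, $G$ is *concave*, meaning that it has a nonincreasing density $g$. Put $\pi_0=1-\pi$, $F(t)=\pi_0t+\pi G(t)$, $f=\pi_0+\pi g$, and
$$\alpha_t=\frac{\pi_0t}{F(t)},\qquad \beta_t=\frac{\pi_0}{f(t)},\qquad \beta_*=\frac{\pi_0}{f(0+)} .$$
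Let $R_t=\#\{i:\xi_i\le t\}$ and $V_t=\#\{i:\xi_i\le t,\ H_i=0\}$.

A procedure is any rule, possibly randomized, that selects nulls for rejection using the p-values. Let $R$ be the number rejected and $V$ the number of true nulls among them. Fix $\alpha,\gamma\in(0,1)$. Then $\mathrm{FDEP}_\alpha=P(V>\alpha R)$ and, if $P(R>0)>0$,
$$\mathrm{pFDR}=E(V/R\mid R>0),\qquad \mathrm{pFDEP}_\alpha=P(V>\alpha R\mid R>0).$$
Define
$$\Psi_k(p)=P\{\mathrm{Bin}(k,p)>\alpha k\},\qquad \gamma_*(p)=\inf_{k\ge1}\Psi_k(p).$$

**Proposition 2.1.**

(a) *Given all p-values, the $H_i$ are independent, and $H_i=0$ with probability $\beta_{\xi_i}$.*

(b) *Let $\mathcal F_t$ be generated by $\xi_i\mathbf 1\{\xi_i>t\}$, $1\le i\le n$. Given $\mathcal F_t$, $V_t\sim\mathrm{Bin}(R_t,\alpha_t)$.*

(c) *If $P(R>0)>0$, then $\mathrm{pFDR}\ge\beta_*$ and $\mathrm{pFDEP}_\alpha\ge\gamma_*(\beta_*)$.*

These are essentially Propositions 2.1 and 3.1 of Chi and Tan (2008). Part (a) is Bayes' rule, and (c) follows from it because $\beta_t\ge\beta_*$. For (b), $\mathcal F_t$ reveals which indices have $\xi_i\le t$ and nothing more about those pairs.

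**Definition 2.1.** A procedure is *$q$-adaptive for pFDEP* on a class of models if, for each model in the class,
$$P(R>0)\le q\quad\text{or}\quad \mathrm{pFDEP}_\alpha\le\gamma .$$
It is *$q$-adaptive for pFDR* if the same holds with $\mathrm{pFDR}\le\alpha$ as the second alternative.

Such a procedure is silent with probability at least $1-q$ whenever the target is unattainable, however small the violation.

**Notation.** We take $n\ge3$ and $0<q\le0.1$. With $\Phi$ the standard normal distribution function, put
$$K=\log(q^{-1}\log n)\ge2,\qquad z=\Phi^{-1}(1-\gamma),\qquad \zeta=z\sqrt{(1-\alpha)/\alpha}.$$
The ordered p-values are $\xi_{n:1}\le\dots\le\xi_{n:n}$, and $\max\emptyset=0$. In asymptotic statements $\alpha$ and $\gamma$ are fixed, the model may depend on $n$, and
$$q=q_n\to0,\qquad q_n\ge1/n. \tag{2.1}$$
Thus $K\to\infty$ and $K\le2\log n$.

## 3. Between the Subcritical and Supercritical Conditions

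The sign of $\alpha-\beta_*$ separates the subcritical case $\alpha>\beta_*$ from the supercritical case $\alpha<\beta_*$. For a given $n$, we also need to know how visible that sign is. For a working null fraction $\theta\in[\pi_0,1]$, define
$$m_t=\sqrt{n\theta t/\alpha},\qquad d_t=\sqrt{nF(t)}-m_t,\qquad \Delta=2\sup_{0<t\le K^{-2}}d_t. \tag{3.1}$$
In the left tail, $\sqrt{R_t}$ has standard deviation close to $1/2$ once $nF(t)$ is large. So $\Delta$ measures, in standard deviations, the largest excess of small p-values over the critical number. Also,
$$\alpha_t\le\alpha\Big(\frac{m_t}{m_t+d_t}\Big)^2, \tag{3.2}$$
with equality if $\theta=\pi_0$. In this section $\theta=\pi_0$.

Suppose $G$ is known, and we reject up to a nonrandom $t$ with $nF(t)\to\infty$ and $2d_t\to c$. By Proposition 2.1(b) and the central limit theorem,
$$\mathrm{pFDEP}_\alpha\to1-\Phi\big(c\sqrt{\alpha/(1-\alpha)}\big).$$
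The limit is below $\gamma$ as soon as $c>\zeta$. We show that not knowing $G$ costs a further $\sqrt{2K}$.

Fix $\lambda\in(0,1]$, and suppose that
$$\pi_n\ge n^{-a}\ \text{ for some }a\in(0,1),\qquad \limsup_n\frac{\pi_n}{1-\pi_n}<\frac{\lambda(1-\alpha)}{\alpha}. \tag{3.3}$$
For $\lambda=1$, the second condition only keeps $\pi_0$ bounded above $\alpha$. Let $\mathcal G$ be the class of concave $G$ with $G(\lambda)=1$, and let
$$\mathcal G_n(y)=\{G\in\mathcal G:\ \Delta\ge\sqrt{2K}+y\}.$$

**Theorem 3.1. (Limits on discovery)** *Assume (2.1) and (3.3), and fix $x\in\mathbb R$. Consider any sequence of procedures, which may use the value of $\pi_n$.*

(a) *If $\gamma<\gamma_*(\alpha)$ and the procedures are $q$-adaptive for pFDEP on $\{\pi_n\}\times\mathcal G$, then*
$$\limsup_n\inf_{G\in\mathcal G_n(\zeta+x)}P(R>0)\le\Phi(x).$$

(b) *If they are $q$-adaptive for pFDR on $\{\pi_n\}\times\mathcal G$, then*
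$$\limsup_n\inf_{G\in\mathcal G_n(x)}P(R>0)\le\Phi(x).$$

(c) *If $\sup_{G\in\mathcal G}\mathrm{FDEP}_\alpha=O(q)$, then $\inf_{G\in\mathcal G_n(y)}P(R>0)\to0$ for every fixed $y$.*

The condition $\gamma<\gamma_*(\alpha)$ rules out meeting the target in a critical problem by rejecting just a few nulls. It holds whenever $\gamma<\min(\alpha,1/4)$. Indeed, $\Psi_k(\alpha)=1-(1-\alpha)^k\ge\alpha$ if $\alpha k<1$, and $\Psi_k(\alpha)\ge1/4$ if $\alpha k\ge1$ (Doerr (2018)). Letting $k\to\infty$ shows that $\gamma_*(\alpha)\le1/2$, so $\zeta>0$ in (a).

## 4. Procedures: Known or Estimated Fraction of True Nulls

### 4.1. Motivation

**Heuristics.** Suppose $f=\pi_0/\alpha$ near zero. The standardized counts at widely separated thresholds are then nearly independent, so one of them will eventually exceed any fixed quantile. Some allowance for the search over thresholds is necessary.

An FDP envelope makes this allowance for the unobserved process $V_t$. It is cheaper to make it only for the observed process $R_t$, which gives simultaneous upper confidence bounds on $\alpha_t$. If thresholds are then examined in decreasing order, Proposition 2.1(b) applies at the one selected. The remaining randomness of $V_t$ needs no multiplicity correction.

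This scan is Step 3 below, and it yields the sharp boundary. Step 1 removes its conservatism when the data locate the BH threshold accurately. Step 2 is a buffer between those two regimes. Step 4 treats supercritical problems in which a few rejections are still safe.

Several ingredients are familiar. The scan over scales resembles higher criticism (Donoho and Jin (2004)). The reverse filtration is that of Storey, Taylor and Siegmund (2004). Step 1 is in the spirit of locally simultaneous inference (Zrnic and Fithian (2024)), and negative binomial bounds on false rejections appear in Janson and Su (2016).

### 4.2. Description

There are two options for the fraction of true nulls.

*Option I.* A number $\theta\in[\pi_0,1]$ is supplied; $\theta=1$ is always allowed. Put $\lambda=\omega=1$.

*Option II.* Fix $\lambda\in(0,1)$ and put $\omega=1-\lambda$. As in Storey (2002), let $W=\#\{i:\xi_i>\lambda\}$. Now $\theta$ denotes the unknown number $\{1-F(\lambda)\}/\omega\in[\pi_0,1]$. It equals $\pi_0$ if $G(\lambda)=1$.

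Define a grid and constants by
$$\rho=1+K^{-2},\qquad N=1+\Big\lceil\frac{2\log n}{\log\rho}\Big\rceil,\qquad \mathcal T=\{\lambda\rho^{-j}:0\le j<N\},$$
$$\gamma'=\gamma\Big(1-\frac1K\Big),\qquad \delta=\frac{\gamma q}{4K},\qquad \kappa=\log\frac{5N}{\delta},\qquad r=3\sqrt{\frac{\kappa}{\alpha\omega}} .$$
Then $\min\mathcal T\le n^{-2}$. Under (2.1), $\kappa=K+O(\log K)$, so $\sqrt{2\kappa}=\sqrt{2K}+o(1)$.

Let $\bar\theta=\theta$ in Option I, and $\bar\theta=(\sqrt W+\sqrt\kappa)^2/(n\omega)$ in Option II. Put
$$D_t=\sqrt{R_t}-\sqrt{n\bar\theta t/\alpha},\qquad \hat t(s)=\max\{t\in\mathcal T:D_t\ge s\}.$$

In Option I, let $Q(b)$ be the $(1-\gamma')$-quantile of $\mathrm{Bin}(n,\theta b)$. In Option II, let it be the $(1-\gamma')$-quantile of the number of successes before the $(W+1)$th failure, in independent trials with success probability $b/(b+\omega)$. Put
$$U(b)=Q(b)+4\sqrt{nb/(\gamma K)} .$$

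**The pFDEP procedure.** *Use the first of the following steps that produces a rejection. If none does, reject nothing.*

1. *Let $\hat a=\hat t(3r)$. If $\hat a>0$, $\hat t(r)\le\rho\hat a$ and $\rho^3\hat a\le\lambda$, put*
$$S=\max_{b\in\{\rho^2\hat a,\ \rho^3\hat a\}}\frac{U(b)}b,\qquad \tau=\max\{t\in[\hat a,\rho^2\hat a]:St\le\alpha R_t\},$$
*and reject the p-values not exceeding $\tau$.*

2. *Reject the p-values not exceeding $\hat t(r)$.*

3. *For $t\in\mathcal T$ with $R_t>\kappa/2$, put*
$$\bar\alpha_t=\min\Big\{1,\ \frac{n\bar\theta t}{(\sqrt{R_t}-\sqrt{\kappa/2})^2}\Big\}.$$
*Let $\tau'$ be the largest such $t$ with $\Psi_{R_t}(\bar\alpha_t)\le\gamma'$. Reject the p-values not exceeding $\tau'$.*

4. *For $s<t$ in $\mathcal T$, put*
$$\underline f_{s,t}=\frac{(\sqrt{R_t}-\sqrt{\kappa/2})_+^2-(\sqrt{R_s}+\sqrt\kappa)^2}{n(t-s)} .$$
*Reject the $k$ smallest p-values, where $k$ is the largest positive integer for which some pair satisfies $k\le R_s$, $\underline f_{s,t}>\bar\theta$ and $\Psi_k(\bar\theta/\underline f_{s,t})\le\gamma'$.*

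The set defining $\tau$ is closed, because $R_t$ is upper semicontinuous. Each of Steps 1–3 rejects either no nulls or at least $\kappa/2$ of them.

**The pFDR procedure.** *Use Option I, with $\alpha$ in place of $\gamma$ in the definition of $\delta$. Reject the p-values not exceeding $\hat t(\sqrt{\kappa/2}+1/K)$.*

### 4.3. Finite-sample results

The next two theorems hold for every $n\ge3$ and $q\in(0,0.1]$. No separation from criticality and no sparsity condition is assumed.

**Theorem 4.1. (Adaptive pFDEP control)** *For every $\pi$ and concave $G$, with $\pi_0\le\theta$ in Option I, the pFDEP procedure satisfies $\mathrm{FDEP}_\alpha\le\gamma$. Moreover, either $P(R>0)\le q$ or $\mathrm{pFDEP}_\alpha\le\gamma$.*

**Theorem 4.2. (Adaptive pFDR control)** *For every $\pi$ with $\pi_0\le\theta$ and every concave $G$, the pFDR procedure satisfies either $P(R>0)\le q$ or $\mathrm{pFDR}\le\alpha$.*

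## 5. Asymptotic Results

Assume (2.1) throughout. The quantities in (3.1) are computed with the $\theta$ of the option in use.

### 5.1. The critical case

**Theorem 5.1. (Discovery near criticality)** *Fix $x\in\mathbb R$, and consider any sequence of models.*

(a) *If $\gamma<1/2$ and $\Delta\ge\sqrt{2K}+\zeta+x$, then the pFDEP procedure, with either option, has $\liminf_nP(R\ge\kappa/2)\ge\Phi(x)$.*

(b) *If $\Delta\ge\sqrt{2K}+x$, then the pFDR procedure has $\liminf_nP(R\ge\kappa/2)\ge\Phi(x)$.*

Since the sequence is arbitrary, these bounds are uniform over the models concerned. Combining them with Theorems 3.1, 4.1 and 4.2 gives our main result.

**Theorem 5.2. (Sharp discovery boundary)** *Assume (2.1), (3.3) and $\gamma<\gamma_*(\alpha)$. Then, for every $x\in\mathbb R$,*
$$\sup\ \inf_{G\in\mathcal G_n(\zeta+x)}P(R>0)\longrightarrow\Phi(x),$$
*where the supremum is over all procedures that are $q$-adaptive for pFDEP on $\{\pi_n\}\times\mathcal G$. For $\lambda=1$, the limit is attained by Option I with $\theta=1-\pi_n$. For $\lambda<1$, it is attained by Option II, which does not use $\pi_n$.*

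*For pFDR, the same limit holds with $\mathcal G_n(x)$ in place of $\mathcal G_n(\zeta+x)$, and it is attained by the pFDR procedure with $\theta=1-\pi_n$.*

Each term of the boundary has its own source. The $\log\log n$ in $K$ pays for the unknown scale of the signal, and the $\log(1/q)$ pays for silence. The term $\zeta$ would be needed even if $G$ were known.

### 5.2. The subcritical and supercritical cases

Let $u=u_n>0$ solve $\alpha F(u)=\theta u$. This is the population threshold of the BH procedure run with null fraction $\theta$. Put
$$\chi=\frac{G(u/2)}{G(u)}-\frac12,$$
and let $\psi=(R-V)/\sum_iH_i$ be the realized power.

**Theorem 5.3. (Subcritical case)** *Suppose that $\liminf\pi_0>0$, that $u$ exists with $\limsup u<\lambda$, and that*
$$nu\chi^2/K^5\to\infty. \tag{5.1}$$

(a) *For both procedures, $P(R>0)\to1$, and $R/\{nF(u)\}\to1$ and $\psi/G(u)\to1$ in probability.*

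(b) *If also $\pi_0/\theta\to1$, then the pFDEP procedure has $\mathrm{pFDEP}_{\alpha'}\to\gamma$ for any exceedance levels $\alpha'=\alpha\pi_0/\theta+o\{(nu)^{-1/2}\}$. In particular, $\mathrm{pFDEP}_\alpha\to\gamma$ if $(\theta-\pi_0)\sqrt{nu}\to0$.*

For a fixed model with $\theta=\pi_0$ and $\beta_*<\alpha<\pi_0$, condition (5.1) is automatic. We then recover the exact limit in Theorem 4.2 of Chi and Tan (2008). Option II gives the same limit without knowledge of $\pi$, provided $G(\lambda)=1$ and $u<\lambda$.

For $\pi_n\to0$ and $\theta=1$, their Theorem 5.1 assumes in particular that
$$nu\pi_n^2\chi^2/(\log n)^4\to\infty .$$
With $q=1/\log n$, condition (5.1) drops the factor $\pi_n^2$ and replaces $(\log n)^4$ by $(\log\log n)^5$. In their example, $G(t)=t^{\nu_n}$ with $\nu_n\downarrow0$. If $\pi_n=n^{-a}$, then $u=n^{-a+o(1)}$ and $\chi\to1/2$. Their condition requires $a<1/3$, whereas (5.1) holds for all $a<1$.

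Their condition also forces $\pi_n\sqrt{nu}\to\infty$, so $\alpha$ and $(1-\pi_n)\alpha$ are many standard deviations of the FDP apart. We therefore read their limit $\gamma$ as referring to the level $(1-\pi_n)\alpha$, which they describe as the one realized. Part (b) covers that level.

In a supercritical problem with $\gamma<\gamma_*(\beta_*)$, Theorem 4.1 and Proposition 2.1(c) already give $P(R>0)\le q$ for each $n$. The next result covers targets that can be met with a few rejections.

**Theorem 5.4. (Attainable supercritical case)** *Suppose $\liminf\pi_0>0$. Suppose also that, for some $\beta\in(0,1)$ and some $v_n\to0$ with $nv_n/K\to\infty$,*
$$\theta/f(0+)\to\beta,\qquad \theta v_n/F(v_n)\to\beta .$$
*If $\ell\ge1$ is fixed and $\Psi_\ell(\beta)<\gamma$, then the pFDEP procedure has $P(R\ge\ell)\to1$, and $\mathrm{pFDEP}_\alpha\le\gamma$ for all large $n$.*

For a fixed model with $\theta=\pi_0$ and $0<\beta_*<1$, the hypotheses hold with $\beta=\beta_*$. A suitable $\ell$ then exists exactly when $\gamma>\gamma_*(\beta_*)$.

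## 6. Remarks

Concavity enters the proof of Theorem 4.1 only through Step 4. If that step is omitted, the theorem holds for any continuous $G$. Independence and the mixture structure are used throughout.

Theorem 5.2 does not cover $\gamma\ge\gamma_*(\alpha)$ for pFDEP, or problems with $n^{o(1)}$ false nulls. The finite-sample guarantees still apply there, but we make no optimality claim.

The constants were chosen to keep the proofs short. In particular, Step 1 takes effect only when there are very many rejections. We have not studied numerical performance, and a sharper calibration of $\kappa$ and $r$ would be useful in applications.

## Appendix: Theoretical Details

### A1. Preliminaries

**Lemma A.1** (Okamoto (1958)). *If $X\sim\mathrm{Bin}(n,p)$ and $y\ge0$, then*
$$P(\sqrt X\ge\sqrt{np}+y)\le e^{-2y^2},\qquad P(\sqrt X\le\sqrt{np}-y)\le e^{-y^2}.$$

*Proof.* The Chernoff exponent per trial at $X/n=s$ is
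$$\int_p^s\frac{s-v}{v(1-v)}\,dv\ \ge\ 2\int_{\sqrt p}^{\sqrt s}(\sqrt s-w)\Big(1+\frac{\sqrt s}w\Big)dw .$$
The right side is at least $2(\sqrt s-\sqrt p)^2$ if $s\ge p$, and at least $(\sqrt s-\sqrt p)^2$ if $s\le p$. ∎

**Lemma A.2.** *For $0<s<b\le1$ and $y>0$,*
$$P\Big(\sup_{s\le t\le b}|bV_t/t-V_b|>y\Big)\le\frac{nb(b/s-1)}{y^2}.$$

*Proof.* As $t$ decreases, $bV_t/t-V_b$ is a martingale. Given $V_b$, we have $V_s\sim\mathrm{Bin}(V_b,s/b)$. So the variance at $t=s$ is $n\pi_0b(b/s-1)$, and Doob's inequality applies. ∎

**Lemma A.3.** *For nonrandom $b\le\lambda$, $P\{V_b>Q(b)\}\le\gamma'$.*

*Proof.* In Option I, use $V_b\sim\mathrm{Bin}(n,\pi_0b)$ and $\pi_0\le\theta$.

In Option II, let $W_0\le W$ count the true nulls with p-values above $\lambda$. Write $Q_w$ for $Q(b)$ computed with $w$ in place of $W$. It is nondecreasing in $w$, so it suffices to bound $P(V_b>Q_{W_0})$. Given $V_b+W_0=m$, we have $V_b\sim\mathrm{Bin}(m,b/(b+\omega))$.

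Let $v$ be the least integer in $[0,m]$ with $v>Q_{m-v}$; if there is none, the conditional probability is zero. Then $V_b>Q_{W_0}$ implies $V_b\ge v$. If $m$ trials contain at least $v$ successes, then at least $v$ successes precede failure number $m-v+1$. This has probability at most $\gamma'$, because $v>Q_{m-v}$. ∎

Let $\Omega_0$ be the event that
$$-\sqrt\kappa\le\sqrt{R_t}-\sqrt{nF(t)}\le\sqrt{\kappa/2}\quad\text{for all }t\in\mathcal T$$
and, in Option II, $|\sqrt W-\sqrt{n\theta\omega}|\le\sqrt\kappa$. It is determined by the p-values. Let $\Omega$ be the part of $\Omega_0$ on which $\sqrt{V_t}\le\sqrt{n\pi_0t}+\sqrt{\kappa/2}$ for all $t\in\mathcal T$. By Lemma A.1,
$$P(\Omega^c)\le(3N+2)e^{-\kappa}\le\delta .$$
On $\Omega_0$ we have $\bar\theta\ge\theta$ and, for $t\in\mathcal T$,
$$0\le\sqrt{n\bar\theta t/\alpha}-m_t\le2\sqrt{\frac{\kappa t}{\alpha\omega}},\qquad |D_t-d_t|\le r. \tag{A.1}$$

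### A2. Proof of Theorem 3.1

We build a baseline model whose margin $2d_t$ is close to $c$ over many scales, and show that procedures must be silent under it. We then hide a perturbation at one of those scales. The last step uses the truncated second moment method of minimax testing (Spokoiny (1996), Dümbgen and Spokoiny (2001), Ingster and Suslina (2003)).

*The baseline.* Choose $a<a_1<a_2<1$, and put
$$T=n^{-a_1},\qquad t_0=n^{-a_2},\qquad A=\pi_0/\alpha,\qquad M_0=nAt_0 .$$
By (3.3), $1<A\le1/\alpha$ for large $n$. For a constant $c>0$, let
$$w(t)=\begin{cases}c/\sqrt{M_0},&t\le t_0,\\ c/(2\sqrt{nAt}),&t_0<t\le T,\\ 0,&t>T.\end{cases}$$
For $c=0$, let $w=-1/n$ on $[0,T]$ instead.

Define $f_0=A(1+w)$ on $[0,T]$, $f_0=\pi_0+B$ on $(T,\lambda]$, and $f_0=\pi_0$ on $(\lambda,1]$, where $B$ makes the integral one. Since $T=o(\pi_n)$, we have $B\sim\pi_n/\lambda$. By (3.3), $f_0$ is nonincreasing and at least $\pi_0$ for large $n$. It is therefore the marginal density of a model $P_0$ in $\{\pi_n\}\times\mathcal G$. Its distribution function satisfies
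$$nF_0(t)=nAt+c\sqrt{nAt}+O(1),\qquad t_0\le t\le T. \tag{A.2}$$

*Errors under the baseline.* Let $c>0$ and
$$0<\gamma_1<\min\big\{\gamma_*(\alpha),\ 1-\Phi\big(c\sqrt{\alpha/(1-\alpha)}\big)\big\}.$$
We claim that, uniformly over procedures,
$$P_0(V>\alpha R)\ge\gamma_1P_0(R>0)-o(1/n). \tag{A.3}$$

Fix $\eta>0$. Let $\mathcal A$ be the event that $R_t\le(1+\eta)nAt$ for all $t\ge t_0$. We have $F_0(t)\le At(1+c/\sqrt{M_0})$ for all $t$, and $R_t/F_0(t)$ is a martingale as $t$ decreases. Doob's inequality for its exponential gives $P_0(\mathcal A^c)\le e^{-c_\eta M_0}$ for large $n$, with $c_\eta>0$. This is $o(1/n)$.

On $\mathcal A$, the count $k_0=R_{t_0}$ is at most $(1+\eta)M_0$, and $nA\xi_{n:i}\ge i/(1+\eta)$ for $i>k_0$. Also $\sum_{k_0<i\le k}(2\sqrt i)^{-1}\le\sqrt k-\sqrt{k_0}$ for $k>k_0$. Hence
$$\sum_{i\le k}w(\xi_{n:i})\le c\sqrt{(1+\eta)k},\qquad 1\le k\le n .$$

Now condition on p-values in $\mathcal A$ and on a rejected set of size $k\ge1$. The function $w$ is nonincreasing, and $\beta_t\ge\alpha\{1-w(t)\}$. By Proposition 2.1(a), $V$ stochastically dominates a sum of independent Bernoulli variables with means $p_i=\alpha\{1-w(\xi_{n:i})\}$, $i\le k$. These means tend to $\alpha$ uniformly, and their sum is at least $\alpha k-\alpha c\sqrt{(1+\eta)k}$. By the Berry–Esseen theorem, the conditional probability of $V>\alpha k$ is at least
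$$1-\Phi\Big(c\sqrt{\frac{(1+\eta)\alpha}{1-\alpha}}\Big)-\frac{C}{\sqrt k}-o(1),$$
where $C$ depends only on $\alpha$ and the $o(1)$ is uniform in $k$.

For small $\eta$, this exceeds $\gamma_1$ for all large $n$ and all $k$ above a fixed $k_1$. For $k\le k_1$, the conditional probability is at least $\Psi_k(\alpha)-o(1)>\gamma_1$. Averaging proves (A.3).

*A testing bound.* We claim that, for any $c\ge0$ and $y\in\mathbb R$,
$$P_0(R>0)=O(q)\quad\Longrightarrow\quad\limsup_n\inf_{G\in\mathcal G_n(y)}P(R>0)\le\Phi(y-c). \tag{A.4}$$

Fix $\eta>0$ and put $\mu=\sqrt{2K}+y-c+\eta$. Let
$$J=\Big\lfloor\frac{\log(T/t_0)}{4\log K}\Big\rfloor,\qquad s_j=t_0K^{4j},\qquad M_j=nAs_j\quad(1\le j\le J).$$
Obtain $f_j$ from $f_0$ by adding $A\mu/\sqrt{M_j}$ on $[0,s_j]$ and removing the same total mass uniformly from $(T,\lambda]$. That mass is $\mu\sqrt{M_j}/n=o(T)=o(B)$. So $f_j$ defines a model $P_j$ in $\{\pi_n\}\times\mathcal G$.

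By (A.2), this model has $2d_{s_j}=c+\mu+o(1)$, uniformly in $j$. Since $s_j\le T\le K^{-2}$, its alternative distribution lies in $\mathcal G_n(y)$ for large $n$.

Put $v_j=f_j/f_0-1$. Recall that $\mu^2=O(\log n)$ and that $M_0$ grows as a power of $n$. So for some $\epsilon>0$, uniformly in $j$ and in $k>j$,
$$\sup|v_j|=O(n^{-\epsilon}),\qquad n\int v_j^2f_0=\mu^2+o(1),$$
$$n\int v_jv_kf_0=O\big(\mu^2\sqrt{M_j/M_k}+\mu^2T\big)=o(1).$$
The last step uses $\sqrt{M_j/M_k}\le K^{-2}$.

Let $L_j=\prod_i\{1+v_j(\xi_i)\}$. For $j\ne k$,
$$E_0L_jL_k=\Big(1+\int v_jv_kf_0\Big)^n=1+o(1).$$
Under $P_j$, $\log L_j$ is a sum of iid terms bounded by $O(n^{-\epsilon})$. Taylor expansion shows that it has mean $\mu^2/2+o(1)$ and variance $\mu^2+o(1)$.

Put $\Lambda=J/(qK)$, so that $\log\Lambda=K+O(\log K)$. By the Berry–Esseen theorem, uniformly in $j$,
$$P_j(L_j>\Lambda)=\Phi\Big(\frac{\mu^2/2-\log\Lambda}{\mu}\Big)+o(1)\to\Phi(y-c+\eta).$$
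The average $\tilde L=J^{-1}\sum_jL_j\mathbf 1\{L_j\le\Lambda\}$ has $E_0\tilde L^2\le\Lambda/J+1+o(1)$. By the Cauchy–Schwarz inequality,
$$\frac1J\sum_jP_j(R>0,\ L_j\le\Lambda)=E_0\big[\tilde L\mathbf 1\{R>0\}\big]=O\big(\sqrt{1/K+q}\big)\to0 .$$
Thus $\min_jP_j(R>0)\le\Phi(y-c+\eta)+o(1)$. Letting $\eta\downarrow0$ proves (A.4).

*Conclusion.* For (a), take $0<c<\zeta$. Then $\gamma_1$ can be chosen larger than $\gamma$. If $\mathrm{pFDEP}_\alpha\le\gamma$ under $P_0$, (A.3) gives $P_0(R>0)=o(1/n)$. So adaptivity forces $P_0(R>0)\le q$ for large $n$. Apply (A.4) with $y=\zeta+x$, and let $c\uparrow\zeta$.

For (b), take $c=0$. Then $\beta_*=\alpha/(1-1/n)>\alpha$, so Proposition 2.1(c) forces $P_0(R>0)\le q$. Apply (A.4) with $y=x$.

For (c), (A.3) gives $P_0(R>0)=O(q)$ for every fixed $c>0$. Let $c\to\infty$ in (A.4). ∎

### A3. Proof of Theorem 4.1

Call $\{V>\alpha R\}$ an error. Step 2 makes no error on $\Omega$, since there $D_t\ge r$ implies
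$$\sqrt{\alpha R_t}\ge\sqrt{n\bar\theta t}+r\sqrt\alpha\ge\sqrt{n\pi_0t}+3\sqrt\kappa\ge\sqrt{V_t}.$$
Define the nonrandom point $b_0=\max\{t\in\mathcal T:d_t\ge2r\}$. There are two cases.

*Case 1: $b_0=0$.* By (A.1), Step 1 is not used on $\Omega$.

Compute $\tau'$ whether or not Step 3 is reached. For $t\in\mathcal T$, the count $W$ and all $R_s$ with $s\ge t$ are $\mathcal F_t$-measurable. Hence so are $\bar\alpha_t$ and the event $\{\tau'=t\}$. By Proposition 2.1(b),
$$P(\tau'=t,\ \alpha_t\le\bar\alpha_t,\ V_t>\alpha R_t)\le\gamma'P(\tau'=t).$$
On $\Omega_0$, $\alpha_t\le\bar\alpha_t$ wherever the latter is defined. Summing over $t$, the probability that $\Omega$ occurs and Step 3 errs is at most $\gamma'P(\tau'>0)$.

Let $\mathcal B$ be the event that Step 4 is reached and rejects. On $\Omega_0$, concavity gives
$$f(\xi)\ge\frac{F(t)-F(s)}{t-s}\ge\underline f_{s,t}\qquad\text{for }\xi\le s .$$
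So on $\mathcal B\cap\Omega_0$, each rejected null has $\beta_{\xi_i}\le\bar\theta/\underline f_{s,t}$, where $(s,t)$ is a qualifying pair. This event is determined by the p-values. By Proposition 2.1(a), it occurs together with an error with probability at most $\gamma'P(\mathcal B)$.

The events $\{\tau'>0\}$ and $\mathcal B$ are disjoint, and each implies $R>0$. Therefore
$$P(V>\alpha R)\le\gamma'P(R>0)+\delta .$$
This is at most $\gamma$. If $P(R>0)>q$, it is at most $\gamma P(R>0)$, because $\delta\le(\gamma-\gamma')q$.

*Case 2: $b_0>0$.* On $\Omega$, (A.1) gives $\hat a\le b_0\le\hat t(r)$. So Steps 3 and 4 are not reached on $\Omega$, and $P(R>0)\ge1-\delta$.

Put $b=\rho^2b_0$. If Step 1 is used on $\Omega$, then $b_0\in\{\hat a,\rho\hat a\}$. Consequently $b\le\lambda$, $S\ge U(b)/b$ and $\tau\in[\rho^{-3}b,b]$. An error then gives $V_\tau>\alpha R_\tau\ge\tau U(b)/b$. So either $V_b>Q(b)$, or
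$$\sup_{\rho^{-3}b\le t\le b}(bV_t/t-V_b)>4\sqrt{nb/(\gamma K)} .$$
Since $K\ge2$, we have $\rho^3-1\le4K^{-2}$. Lemmas A.2 and A.3 now give
$$P(V>\alpha R)\le\delta+\gamma'+\frac{\gamma}{4K}\le\gamma\Big(1-\frac1{2K}\Big)\le\gamma(1-\delta)\le\gamma P(R>0).$$
∎

### A4. Proof of Theorem 4.2

Write $\hat t$ for the threshold. Here $\delta=\alpha q/(4K)$ and $D_t-d_t=\sqrt{R_t}-\sqrt{nF(t)}$. Since $\{\hat t=t\}\in\mathcal F_t$, Proposition 2.1(b) gives
$$X:=E\big[(V/R-\alpha)\mathbf 1\{R>0\}\big]=\sum_{t\in\mathcal T}(\alpha_t-\alpha)P(\hat t=t).$$

Call $t\in\mathcal T$ good if $d_t\ge1/K$. By Lemma A.1, $\hat t$ is positive and not good with probability at most $Ne^{-\kappa}\le\delta$. If no point is good, then $P(R>0)\le\delta\le q$. Otherwise let $m_*$ be the largest $m_t$ over the good points.

For good $t$, (3.2) gives
$$\alpha-\alpha_t\ge\frac{\alpha d_t}{m_t+d_t}\ge\frac{\alpha}{K(m_*+1)} .$$
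If $0\le d_t<1/K$, then $\alpha_t\le\alpha$.

If $d_t<0$, then $t$ exceeds every good point, because $F(t)/t$ is nonincreasing. By (3.2) and $\alpha_t\le1$,
$$\alpha_t-\alpha\le\min\Big(1,\frac{2|d_t|}{m_t}\Big)\le\frac{1+2|d_t|}{m_*+1}.$$
For such $t$, Lemma A.1 gives
$$P(\hat t=t)\le\exp\{-2(\sqrt{\kappa/2}+|d_t|)^2\}\le e^{-\kappa-2|d_t|}.$$

Since $(1+2|d_t|)e^{-2|d_t|}\le1$, these bounds combine to
$$(m_*+1)X\le\delta-\frac\alpha K\{P(R>0)-\delta\}.$$
The right side is negative when $P(R>0)>q$, because $\delta(1+K/\alpha)\le q/2$. ∎

### A5. Proof of Theorem 5.1

Suppose $\Delta\ge\sqrt{2K}+y$. Choose $t'\le K^{-2}$ with $2d_{t'}\ge\Delta-1/n$. Let $t$ be the largest grid point not exceeding $t'$, or $t=\min\mathcal T$ if there is none. In the first case, concavity gives $d_t\ge d_{t'}/\sqrt\rho$. In the second, $d_t\ge d_{t'}-(n\alpha)^{-1/2}$. Either way, for large $n$,
$$t\le K^{-2},\qquad 2d_t\ge\sqrt{2\kappa}+y-o(1).$$
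Since $\kappa t\to0$, (A.1) shows that on $\Omega_0$
$$D_t=d_t+\sqrt{R_t}-\sqrt{nF(t)}+o(1).$$

By passing to subsequences, we may assume that $F(t)$ converges. If the limit is zero, then $nF(t)\ge d_t^2\to\infty$, and $2\{\sqrt{R_t}-\sqrt{nF(t)}\}$ is asymptotically standard normal. If the limit is positive, then $d_t$ has order $\sqrt n$, and $2D_t-\sqrt{2\kappa}\to\infty$ on $\Omega_0$. In both cases, for each constant $c$,
$$\liminf_nP\big(D_t\ge\sqrt{\kappa/2}+c\big)\ge\Phi(y-2c). \tag{A.5}$$
Part (b) follows by taking $y=x$ and letting $c\downarrow0$.

For (a), take $y=\zeta+x$ and $c>\zeta/2$. On the event in (A.5), $R_t>\kappa/2$ and
$$\sqrt{\bar\alpha_t/\alpha}\le\frac{\sqrt{R_t}-D_t}{\sqrt{R_t}-\sqrt{\kappa/2}}\le1-\frac c{\sqrt{R_t}} .$$
As $k\to\infty$,
$$\Psi_k\big(\alpha(1-c/\sqrt k)^2\big)\to1-\Phi\big(2c\sqrt{\alpha/(1-\alpha)}\big)<\gamma .$$
Since $\kappa\to\infty$ and $\gamma'\to\gamma$, the point $t$ meets the requirement of Step 3 on this event for large $n$. One of Steps 1–3 therefore rejects, and $R\ge\kappa/2$. Let $c\downarrow\zeta/2$. ∎

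### A6. Proof of Theorem 5.3

*Locating the threshold.* The function $h(t)=\alpha F(t)-\theta t$ is concave and vanishes at $0$ and $u$. Moreover,
$$h(u/2)=\alpha\pi G(u)\chi=(\theta-\alpha\pi_0)u\chi\ge(1-\alpha)\theta u\chi .$$
By concavity, $h(t)\ge2(1-t/u)h(u/2)$ on $[u/2,u]$, and the reverse inequality holds for $t\ge u$. Also,
$$d_t=\frac{nh(t)}{\alpha\{\sqrt{nF(t)}+m_t\}},$$
and the denominator is at most $2\alpha m_{\max(t,u)}$.

Put $u_\pm=u(1\pm K^{-2}/4)$. It follows that $d_t$ is positive on $[u/2,u_-]$ and negative on $[u_+,1]$. On both sets, $|d_t|$ is at least a constant times $K^{-2}\chi\sqrt{nu}$. Since $r^2=O(K)$, (5.1) makes this larger than $4r$ for large $n$.

Let $t_-$ be the largest grid point not exceeding $u_-$. On $\Omega_0$, (A.1) gives
$$t_-\le\hat a\le\hat t(r)<u_+\le\rho u_-<\rho^2t_- .$$
Hence the three entry conditions of Step 1 hold for large $n$. Every threshold used in that step lies in the nonrandom interval $I=[t_-,\rho^4t_-]$. This interval contains $u$, and its endpoints are $u(1+o(1))$. The same argument puts the threshold of the pFDR procedure in $I$.

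*The slope $S$.* In Option I, put $\hat\theta=\theta$ and $\sigma^2=n\theta u(1-\theta u)$. In Option II, put $\hat\theta=W/(n\omega)$ and $\sigma^2=n\theta u(1+u/\omega)$. Since $\theta u\le\alpha$, in both cases $\sigma^2$ has order $nu\to\infty$.

The negative binomial law defining $Q(b)$ is that of a sum of $W+1$ iid geometric variables. Each has mean $b/\omega$, variance $(b/\omega)(1+b/\omega)$, and third absolute central moment $O(b)$. The Berry–Esseen theorem, applied to this law or to the binomial law, gives
$$Q(b)=n\hat\theta b+z\sigma+o_P(\sigma)$$
at the five grid points in $I$. Since $U(b)-Q(b)=o(\sigma)$,
$$uS=n\hat\theta u+z\sigma+o_P(\sigma). \tag{A.6}$$
In particular, $St=n\theta t+O_P(\sigma)$ uniformly on $I$.

On $\Omega_0$, we have $\sqrt{R_t}\ge m_t+3r$ at $t=\hat a$, and $\sqrt{R_t}\le m_t-r$ at $t=\rho^2\hat a>u_+$. Here $\alpha m_t^2=n\theta t$, $m_t$ has order $\sigma$, and $r\to\infty$. So, with probability tending to one, $St\le\alpha R_t$ holds at $\hat a$ and fails at $\rho^2\hat a$. Step 1 then rejects, and maximality of $\tau$ gives
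$$\alpha R=S\tau. \tag{A.7}$$

*Part (a).* With probability tending to one, the threshold lies in $I$. By concavity, $F(t)/F(u)\to1$ and $G(t)/G(u)\to1$ uniformly on $I$. Both $nF(u)$ and $n\pi G(u)=n(\theta/\alpha-\pi_0)u$ tend to infinity. The claims follow from monotonicity and Chebyshev's inequality, applied to $\sum_iH_i$ and to $R_t$ and $R_t-V_t$ at the endpoints of $I$.

*Part (b).* By (A.7), $V>\alpha'R$ is equivalent to $uV_\tau/\tau>(\alpha'/\alpha)uS$. Lemma A.2 on $I$ gives $uV_\tau/\tau=V_u+o_P(\sigma)$. With (A.6), the inequality becomes
$$V_u-(\pi_0/\theta)n\hat\theta u>z\sigma+o_P(\sigma).$$
The left side is a sum of $n$ iid, centered, uniformly bounded variables. Its variance is $n\pi_0u(1-\pi_0u)$ in Option I, and $n\{\pi_0u+\pi_0^2u^2/(\theta\omega)\}$ in Option II. Both are $\sigma^2(1+o(1))$. Hence $P(V>\alpha'R)\to1-\Phi(z)=\gamma$. Since $P(R>0)\to1$, the claim follows. ∎

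### A7. Proof of Theorem 5.4

Let $s$ and $t$ be the largest grid points not exceeding $K/n$ and $v_n$, respectively. By concavity,
$$F(v_n)/v_n\le F(t)/t\le F(s)/s\le f(0+).$$
All four terms are $(\theta/\beta)(1+o(1))$. So $nF(s)$ has order $K$, while $nF(t)/K\to\infty$.

On $\Omega_0$, it follows that $R_s=O(K)$, $\underline f_{s,t}\sim\theta/\beta$ and $\bar\theta\sim\theta$. Also $R_s\to\infty$ in probability. Since $\Psi_\ell$ is continuous, the pair $(s,t)$ qualifies for $k=\ell$ in Step 4 with probability tending to one. If an earlier step rejects, it rejects at least $\kappa/2\ge\ell$ nulls. Hence $P(R\ge\ell)\to1$, and Theorem 4.1 gives the bound on pFDEP. ∎

## References

Basu, P., Fu, L., Saretto, A. and Sun, W. (2021). An empirical Bayes approach to controlling the false discovery exceedance. arXiv:2111.03885.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57**, 289-300.

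Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. *Ann. Statist.* **35**, 1409-1431.

Chi, Z. and Tan, Z. (2008). Positive false discovery proportions: intrinsic bounds and adaptive control. *Statist. Sinica* **18**, 837-860.

Delattre, S. and Roquain, E. (2015). New procedures controlling the false discovery proportion via Romano–Wolf's heuristic. *Ann. Statist.* **43**, 1141-1177.

Doerr, B. (2018). An elementary analysis of the probability that a binomial random variable exceeds its expectation. *Statist. Probab. Lett.* **139**, 67-74.

Döhler, S. and Roquain, E. (2020). Controlling the false discovery exceedance for heterogeneous tests. *Electron. J. Statist.* **14**, 4244-4272.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962-994.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124-152.

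Gao, Z. (2026). Discovery-targeted false discovery rate control. arXiv:2611.30031.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* **32**, 1035-1061.

Guo, W. and Romano, J. P. (2007). A generalized Sidak–Holm procedure and control of generalized error rates under independence. *Stat. Appl. Genet. Mol. Biol.* **6**, Article 3.

Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *J. Roy. Statist. Soc. Ser. B* **83**, 133-155.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, New York.

Janson, L. and Su, W. (2016). Familywise error rate control via knockoffs. *Electron. J. Statist.* **10**, 960-975.

Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.* **48**, 3465-3487.

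Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. *Ann. Statist.* **33**, 1138-1154.

Meah, I., Blanchard, G. and Roquain, E. (2024). False discovery proportion envelopes with m-consistency. *J. Mach. Learn. Res.* **25**. arXiv:2306.07819.

Neuvial, P. (2013). Asymptotic results on adaptive false discovery rate controlling procedures based on kernel estimators. *J. Mach. Learn. Res.* **14**, 1423-1459.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Okamoto, M. (1958). Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* **10**, 29-35.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24**, 2477-2498.

Storey, J. D. (2002). A direct approach to false discovery rates. *J. Roy. Statist. Soc. Ser. B* **64**, 479-498.

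Storey, J. D. (2003). The positive false discovery rate: a Bayesian interpretation and the q-value. *Ann. Statist.* **31**, 2013-2035.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. Roy. Statist. Soc. Ser. B* **66**, 187-205.

Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *Ann. Statist.* **52**, 1227-1253.
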